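# PROJECTION PURSUIT AFTER SPHERING: THE NULL DISTRIBUTION IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance of a projection found by projection pursuit (PP) is judged from the null distribution of the maximum of the index. We study this distribution for a normal sample of size $n$, centred and sphered by its own mean and covariance, when the dimension $p\to\infty$ and $p^3\log n/n\to0$. For a class of smooth quadratic indices, which contains Friedman's index of every order, the maximum is asymptotic to a constant times $p$, while its fluctuations are exactly of order one. If a finite-dimensional variational problem has a unique solution up to symmetry, the fluctuations converge to a Gumbel law, whose scale we identify. This condition is verified for every index of the class based on a single function, for Friedman's index of order at most three, and for almost every quadratic form in a given set of functions. No parity or convexity assumption is made.

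*Key words and phrases*: Sphering, projection pursuit, $P$-value, Gumbel distribution, Gaussian field, high dimension.

## 1. Introduction

Projection pursuit searches over all directions, so it finds some apparent structure even in a normal sample. To decide whether the structure is real, one needs the null distribution of the maximum of the index. Zhang (1998) showed that centring-then-sphering frees this distribution from the location and dispersion of an elliptical population. He also derived its limit for the index of Friedman (1987) when the dimension $p$ is fixed. The limit is the maximum of a sum of squared Gaussian fields on the sphere. Its law is not known in closed form, and the tube approximations of Sun (1991) and Kuriki and Takemura (2008) describe its far tail for fixed $p$.

PP is meant for large $p$, however. Bickel *et al.* (2018), Montanari and Zhou (2022) and Huang *et al.* (2026) study which projections of a high-dimensional normal sample exist or can be computed. Such results concern the leading order of the maximum and do not give a $P$-value.

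This paper determines the fluctuations. Let $Q_n$ be $n$ times the maximum of a smooth quadratic PP-after-sphering index for a normal sample. Suppose that $p\to\infty$ and $p^3\log n/n\to0$. We prove that $Q_n$ is of order $p$ but fluctuates on the scale one. Under the uniqueness condition (C22) below,
$$P(Q_n-\operatorname{med}Q_n\le u)\to 2^{-\exp(-mu/E_*)},$$
where $E_*$ and $m$ are positive constants determined by the index. The result depends on the pretreatment: centring removes the linear term from the covariance of the index at two directions, and sphering removes the quadratic term.

The Gaussian fields involved are vector-valued mixed spherical spin glasses. For scalar ones, the leading order of the maximum is due to Chen and Sen (2017) and Jagannath and Tobasco (2017). Subag and Zeitouni (2017) proved a Gumbel limit when the covariance is a single power of degree at least three, by counting critical points. For general even mixtures without a linear term, Chen and Sen (2017) showed that the variance is $o(p)$ in the normalization used below. Chatterjee (2008) had a polynomial improvement for a special class of Ising models; see Chen *et al.* (2026) for a recent account. A PP index produces infinitely many powers, of both parities, and a covariance that changes sign. We obtain a bounded variance and, under (C22), the limit law, with no assumption on the type of replica symmetry breaking.

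The paper is arranged as follows. Section 2 states the results for the Gaussian field and gives ways to check (C22). Section 3 applies them to PP and treats examples. All proofs are in Section 4.

Throughout, $Z$ is a standard normal variable, $\Phi$ is its distribution function, and $h_k$ are the orthonormal Hermite polynomials. A dot denotes the Euclidean inner product of vectors, matrices or tensors. The constants $C$ do not depend on $n$ or $p$. An event has *overwhelming probability* if its complement has probability at most $Ce^{-p/C}$.

## 2. The maximum of the sphered Gaussian field

### 2.1 *The field and its constants*

An index is specified by a function $f=(f_1,\dots,f_J)^\top$ on the real line. We assume:

**(C21)** $f$ is smooth, each of its derivatives of order at least two is bounded, and $Ef(Z)=0$. No nontrivial linear combination of the $f_j$ is a polynomial of degree at most two.

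Put $\gamma_k=Ef(Z)h_k(Z)$ and $\mathcal C=\{c=(\theta\cdot\gamma_k)_{k\ge3}:\|\theta\|=1\}$. By (C21), $0\notin\mathcal C$ and $\sum_kk^l\|\gamma_k\|^2<\infty$ for all $l$. Let $\mathbf g_k$ be independent $k$-tensors on $\mathbb R^p$ with i.i.d. standard normal entries. For $x=(a,c)\in\mathcal X=S^{p-1}\times\mathcal C$, define
$$H_{[k]}(a)=\sqrt p\,\mathbf g_k\cdot a^{\otimes k},\qquad H(x)=\sum_{k\ge3}c_kH_{[k]}(a),\qquad M=\max_{\mathcal X}H .$$
For $y=(b,e)$, we have $EH(x)H(y)=p\,\zeta(x,y)$, where
$$\zeta(x,y)=\xi_{c,e}(R),\qquad R=R(x,y)=a\cdot b,\qquad \xi_{c,e}(q)=\sum_{k\ge3}c_ke_kq^k .$$
Write $\xi_c=\xi_{c,c}$.

Let $\mathcal K$ be the set of positive, nonincreasing, concave functions on $[0,1)$. For a smooth power series $\xi$ with nonnegative coefficients and $\xi(0)=0$, set
$$\mathcal G(\xi)=\inf_{\varphi\in\mathcal K}\frac12\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big\}.\tag{2.1}$$
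We use the following known theorem (Chen and Sen (2017), Jagannath and Tobasco (2017); see Huang and Sellke (2023), Theorem 2.1, for this form). *The expected maximum of a centred Gaussian field on $S^{p-1}$ with covariance $p\,\xi(a\cdot b)$ is $p\,\mathcal G(\xi)+o(p)$.* It extends from polynomials to the series used here by truncation.

For $\xi=\xi_c$ the infimum is attained. Indeed, $\varphi(q)\ge(1-q)\varphi(0)$ keeps a minimizing sequence bounded, so Helly's theorem and Fatou's lemma apply. The minimizer is unique by strict convexity. Put $E_*=\max_{c\in\mathcal C}\mathcal G(\xi_c)$ and $\bar c=((-1)^kc_k)_k$. Our second condition is:

**(C22)** There is a maximizer $c^*$ of $\mathcal G(\xi_c)$ on $\mathcal C$ such that every maximizer belongs to $\{\pm c^*,\pm\bar c^*\}$.

Under (C22), let $\varphi_*$ be the minimizer for $\xi_{c^*}$, and put $m=-\varphi_*'(0+)$.

### 2.2 *Fluctuations of the maximum*

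**THEOREM 2.1.** *Under* (C21), $EM/p\to E_*$. *Moreover,* $\operatorname{Var}M\le C$, *and* $P(M\in I)\le C|I|$ *for every interval $I$.*

**THEOREM 2.2.** *Under* (C21) *and* (C22), *$m>0$ and, as $p\to\infty$,*
$$P(M-EM\le u)\to\exp(-e^{-mu-\gamma}),$$
*where $\gamma$ is Euler's constant.*

To check (C22), define
$$\omega_k(\varphi)=\int_0^1k(k-1)q^{k-2}\varphi(q)\,dq,\qquad \Gamma(\varphi)=\sum_{k\ge3}\omega_k(\varphi)\gamma_k\gamma_k^\top .$$

**PROPOSITION 2.1.** *Assume* (C21).

(i) *If the largest eigenvalue of $\Gamma(\varphi)$ is simple for every $\varphi\in\mathcal K$, then* (C22) *holds. In particular, it holds when $J=1$.*

(ii) *For Lebesgue almost every $J\times J$ matrix $L$, the function $Lf$ satisfies* (C22).

## 3. Applications to PP

### 3.1 *The null distribution*

Let $X_1,\dots,X_n$ be i.i.d. $N(\mu,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. Let $\bar X$ and $\Sigma_n$ be the sample mean and covariance (with divisor $n$), and let $B_n$ be any sphering matrix, so that $B_n^\top B_n=\Sigma_n^{-1}$. Define
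$$Q_n=\frac1{2n}\sup_{\|a\|=1}\Big\|\sum_{i=1}^nf\big(a^\top B_n(X_i-\bar X)\big)\Big\|^2,\qquad G_p=\frac{M^2}{2p}.$$
For Friedman's index, $G_p$ is the fixed-dimension limit in Theorem 3.2 of Zhang (1998).

**THEOREM 3.1.** *Assume* (C21), *$p\to\infty$ and $p^3\log n/n\to0$. Then*
$$\sup_u|P(Q_n\le u)-P(G_p\le u)|\to0,\qquad EG_p/p\to E_*^2/2 .$$
*The sequence $Q_n-EG_p$ is tight, and each of its limit laws has a bounded density.*

**THEOREM 3.2.** *If* (C22) *also holds, then*
$$P(Q_n-EG_p\le u)\to\exp(-e^{-mu/E_*-\gamma}).$$
*Consequently, $1-2^{-\exp\{-m(Q_n-\operatorname{med}Q_n)/E_*\}}$ is asymptotically uniform on $(0,1)$.*

The median does not depend on $\mu$, $\Sigma$ or the choice of $B_n$. Thus one simulated median, together with $E_*/m$, gives asymptotically exact $P$-values.

### 3.2 *Examples*

*Example 1. A single function.* When $J=1$, Theorem 3.2 requires only (C21) of the index. This covers the centred versions of $\log\cosh t$ and $e^{-t^2/2}$ used by Hyvärinen (1999). It also covers odd functions and functions with no parity.

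*Example 2. Friedman's index.* Here $f_j=\sqrt{2j+1}\,l_j(2\Phi-1)$, where $l_j$ is the Legendre polynomial. Condition (C21) holds, so Theorem 3.1 applies for every $J$. We verify (C22) for $J\le3$.

Each $\varphi\in\mathcal K$ is a positive mixture of the functions $1$ and $\min(1-q,1-s)$, $0\le s<1$. For these, $\omega_k=k$ and $\omega_k=1-s^k$, respectively. Hence $\omega_3\le\omega_k\le k\omega_3/3$. Writing $\gamma_{jk}=Ef_jh_k$, we obtain
$$1-\gamma_{j1}^2-\gamma_{j2}^2\le\Gamma_{jj}/\omega_3\le(Ef_j'^2-\gamma_{j1}^2-2\gamma_{j2}^2)/3 .$$
Direct integration gives $\gamma_{11}^2=3/\pi$, $Ef_1'^2=2\sqrt3/\pi$ and $\gamma_{22}^2=15/(2\pi^2)$. From $(2\Phi(t)-1)^2\le2t^2/\pi$ we get $Ef_2'^2\le20\sqrt3/\pi^2$. Bessel's inequality gives $\gamma_{31}^2\le1-3/\pi$. Therefore
$$\Gamma_{11}<0.05\,\omega_3,\qquad 0.24\,\omega_3<\Gamma_{22}<0.67\,\omega_3,\qquad \Gamma_{33}>0.95\,\omega_3 .$$
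By parity, $\Gamma_{12}=0$. Interlacing now shows that the largest eigenvalue is simple for $J\le3$.

*Remark 3.1.* We have not verified (C22) for Friedman's own weights when $J\ge4$, although Proposition 2.1(ii) gives it for almost every perturbation of his quadratic form. We do not claim that the range of $p$ is optimal.

## 4. Proofs

Lemma 4.1 shows that two near-maximal directions are either almost orthogonal or substantially correlated. Lemma 4.2 deduces that a perturbation of variance $K/p$, with $K$ large, moves the maximizer to an almost orthogonal direction. These give Theorem 2.1. Lemmas 4.3–4.6 then lead to a differential equation for the limit law.

Several ideas come from earlier work.

- The varying quadratic coupling in Lemma 4.1 follows Latała's argument (see Talagrand (2011), Section 1.4).
- Playing an overlap gap against a chain of correlated fields is due to Gamarnik *et al.* (2020).
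- The passage from instability of the maximizer to small variance is due to Chatterjee (2008).
- Lemma 4.4 uses the uniform concentration idea of Subag (2018).
- Lemma 4.5 uses association as in Pitt (1982), and Lemma 4.6 is an identity of the type of Ghirlanda and Guerra (1998).
- The comparison in the proof of Theorem 3.1 is in the manner of Nourdin *et al.* (2014).

We begin with some conventions. The pairs $(a,c)$ and $(-a,\bar c)$ define the same random variable, and we regard them as two names for one point. Let $d(x,x')^2=E(H(x)-H(x'))^2/p$. If the names are chosen so that $\rho=a\cdot a'\ge0$, then
$$d^2=\sum_k\{\rho^k(c_k-c_k')^2+(1-\rho^k)(c_k^2+c_k'^2)\}\asymp\|a-a'\|^2+\|c-c'\|^2.\tag{4.1}$$
The maximizer $\hat x$ of $H$ is almost surely unique. The suprema over the unit ball of $|H|$ and of the operator norms of its first two derivatives have means at most $Cp$. By Gaussian concentration they are at most $Cp$ with overwhelming probability.

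Integrals over $\mathcal X$ are with respect to the uniform law of $(a,\theta)$. Brackets $\langle\cdot\rangle$ denote averages over independent draws $x,x'$ from the Gibbs measure under discussion. For the measure proportional to $e^{\beta H}$ and $M_\beta=\beta^{-1}\log\int e^{\beta H}$, Gaussian integration by parts gives
$$p^{-1}E[\psi(M_\beta)\langle H\rangle]=E[\psi'(M_\beta)\langle\zeta(x,x')\rangle]+\tfrac12\beta E[\psi(M_\beta)\langle d(x,x')^2\rangle].\tag{4.2}$$
In particular, $\beta E\langle d^2\rangle\le C$. We also use the identity
$$\operatorname{Cov}(F_1(g),F_2(g))=\int_0^1E\,\nabla F_1(g^t)\cdot\nabla F_2(g)\,dt,\tag{4.3}$$
where $g,g^t$ are standard Gaussian vectors with correlation $t$.

**LEMMA 4.1.** *There are $\epsilon,\lambda>0$ such that, for two copies $H^1,H^2$ of $H$ with any correlation $t\in[0,1]$,*
$$E\max_{x,y}\big[H^1(x)+H^2(y)+p\{\epsilon R(x,y)^2-\lambda t\zeta(x,y)\}\big]\le2EM+C .$$

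PROOF. *Step 1: three estimates.* Let the correlation be $\tau\in[0,1)$, and let $W=\epsilon R^2-\lambda'\zeta$ with $\epsilon,\lambda'\in[0,1]$. Consider the Gibbs measure on $\mathcal X^2$, at $\beta\ge1$, of
$$H^1(x)+H^2(y)+pW(x,y)+s_1\|c\|^2+s_2\|e\|^2,$$
where $s_1,s_2$ are independent with density $e^{-|s|}/2$. Let $\Psi$ be $\beta^{-1}$ times the expected logarithm of its normalizing constant.

Name two draws $(x,y)$ and $(x',y')$ so that $a\cdot a'\ge0$ and $b\cdot b'\ge0$. Put
$$R=a\cdot b,\quad R'=a'\cdot b',\quad R_1=a'\cdot b,\quad R_2=a\cdot b',\quad N=|R|+|R'|,$$
$$D^2=d(x,x')^2+d(y,y')^2,\qquad S^2=\sum_{i=1}^2\{(R-R_i)^2+(R'-R_i)^2\},$$
and $\varrho=E\langle R^2\rangle+1/p$. Then $S\le CD$ and $|R-R'|\le2S$. We claim that, uniformly in $\beta$,
$$\langle W(x,y)-W(x',y)\rangle\ge0,\tag{4.4}$$
$$\beta E\langle N^2D^2\rangle\le C\varrho(1-\tau)^{-1/2},\tag{4.5}$$
$$\beta E\langle R^2-R_1^2+S^2/8\rangle\le C_1\varrho(1-\tau)^{-1/2}.\tag{4.6}$$

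For (4.4), let $\Delta=W(x,y)+W(x',y')-W(x',y)-W(x,y')$. Exchanging $y$ and $y'$ reverses the sign of $\Delta$ and multiplies the joint density by $e^{-\beta p\Delta}$. So $2\langle\Delta\rangle=\langle\Delta(1-e^{-\beta p\Delta})\rangle\ge0$.

For (4.5), write $H^1=\sqrt\tau H^0+\sqrt{1-\tau}\tilde H$, with $\tilde H$ independent of $(H^0,H^2)$. Integration by parts in $\tilde H$ gives
$$\tfrac12\sqrt{1-\tau}\,\beta E\big\langle R^2\{d(x,x')^2+\|c\|^2-\|c'\|^2\}\big\rangle=p^{-1}E\langle R^2\tilde H(x)\rangle\le C\varrho .$$
Also
$$\beta E\langle R^2(\|c\|^2-\|c'\|^2)\rangle=E\,\partial_{s_1}\langle R^2\rangle=E[\operatorname{sign}(s_1)\langle R^2\rangle],$$
which is at most $\varrho$ in absolute value. Symmetry between the two draws and between the two fields yields (4.5).

For (4.6), let $\mathsf V$ be differentiation in $a$ along the tangent field $R(b-Ra)/\xi_c'(1)$. Its divergence is $(1-pR^2)/\xi_c'(1)$, and $|\mathsf VW|\le CR^2$. Integration by parts on the sphere therefore gives $|E\langle\mathsf VH^1\rangle|\le Cp\varrho$. Gaussian integration by parts turns this into
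$$\beta E\big\langle-\mathsf V\zeta(x,x')+\tau\{\mathsf V\zeta(x,y)-\mathsf V\zeta(x,y')\}\big\rangle\le C\varrho .\tag{4.7}$$
Call a term *small* if it is $O(NDS+N^2D^2)$. By (4.1),
$$-\mathsf V\zeta(x,x')=R\,\frac{\xi_{c,c'}'(\rho)}{\xi_c'(1)}(R\rho-R_1)=R(R-R_1)+\text{small}.$$

The term in braces in (4.7) equals
$$R\{\xi_{c,e}'(R)(1-R^2)-\xi_{c,e'}'(R_2)(b\cdot b'-RR_2)\}/\xi_c'(1).$$
Since $\xi_{c,e'}'(R_2)=O(R^2+S^2)$, replacing $b\cdot b'$ by $1$ causes a small error. Put
$$T(r,r_2,c,e)=r\,\xi'_{c,e}(r_2)(1-rr_2)/\xi_c'(1),$$
which is $rr_2^2$ times a smooth function and is linear in $e$. By Taylor's formula, the term in braces is
$$T_2\,(R-R_2)+T_e\cdot(e-e')+\text{small},$$
where $T_2$ and $T_e$ are the derivatives in $r_2$ and $e$ at $(R,R,c,e)$. They are $O(R^2)$, and they differ from their values at $(R',R',c',e')$ by $O(NS+N^2D)$.

Now add the same expression with the two draws exchanged. The terms in $e-e'$ cancel up to a small error. What remains is
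$$T_2\,(R+R'-R_1-R_2)=T_2\,(a-a')\cdot(b-b'),$$
up to a small error, and this is itself small. Thus
$$\beta E\langle R(R-R_1)\rangle\le C\varrho+C\beta E\langle NDS+N^2D^2\rangle .$$
By symmetry, $E\langle R^2-R_1^2\rangle=E\langle2R(R-R_1)-S^2/4\rangle$. Hence (4.6) follows from (4.5) and $CNDS\le S^2/8+2C^2N^2D^2$.

*Step 2: independent fields.* Let $\tau=\lambda'=0$ and $\epsilon>0$. Then $\Psi$ is unchanged if $a\cdot b$ is replaced by $a\cdot Ob$ for a rotation $O$. Sum the second derivatives in $O$ along the rotations of the coordinate planes. The first derivatives of $R^2$ form the vector $2R\,a\wedge b$, and its second derivatives sum to $2(1-pR^2)$. We get
$$E\langle pR^2-1\rangle=\epsilon\beta p\,E\langle\|R\,a\wedge b-R'a'\wedge b'\|^2\rangle\le C\epsilon\beta p\,E\langle S^2+N^2D^2\rangle .$$
By (4.4)–(4.6), the right side is at most $C\epsilon p\varrho$. So $\partial_\epsilon\Psi=pE\langle R^2\rangle\le C$ for $\epsilon$ up to some constant $\epsilon_0>0$. It follows that $\Psi\le2EM+C$ at $\epsilon=\epsilon_0$.

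*Step 3: interpolation.* Choose $\lambda\in(0,1]$ with $\lambda(R^2+|\zeta|)\le\epsilon_0R^2$. For $\tau\in[0,1]$, use the correlation $\tau t$ and
$$W=\epsilon(\tau)R^2-\lambda t\zeta,\qquad \epsilon(\tau)=\lambda\exp\{-2C_1(1-\sqrt{1-\tau})/\lambda\}.$$
By (4.4) and then (4.6),
$$\begin{aligned}\frac{d\Psi}{d\tau}&=\beta ptE\langle\zeta(x,y)-\zeta(x',y)\rangle+p\epsilon'(\tau)E\langle R^2\rangle\\&\le\frac{\beta p\,\epsilon(\tau)}\lambda E\langle R^2-R_1^2\rangle+p\epsilon'(\tau)E\langle R^2\rangle\le-\epsilon'(\tau).\end{aligned}$$
Step 2 bounds $\Psi$ at $\tau=0$. Integrate, let $\beta\to\infty$, and take $\epsilon=\epsilon(1)$. The terms in $s_1,s_2$ change the expected maximum by at most $C$. ∎

Put $\mathcal N_{\eta'}(H)=\{x:H(x)\ge EM-\eta'p\}$. By Lemma 4.1 and concentration, with overwhelming probability all $x\in\mathcal N_{\eta'}(H^1)$ and $y\in\mathcal N_{\eta'}(H^2)$ satisfy $\epsilon R^2\le\lambda t\zeta+3\eta'$. Recall that $|\zeta|\le C|R|^3$. Hence there is a fixed $\delta\in(0,1)$ such that, for every $\eta>0$ and $0<\eta'\le\epsilon\eta/6$, these pairs satisfy
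$$R^2\le\eta\qquad\text{or}\qquad\min(R^2,\zeta,t)\ge\delta .\tag{4.8}$$
This holds with overwhelming probability, uniformly in $t$. We call two points *adjacent* if $R^2\ge\delta$.

Let $H_s$ be the stationary Ornstein–Uhlenbeck process of fields, with correlation $e^{-s}$ at lag $s$. Let $\hat x_s=(\hat a_s,\hat c_s)$ maximize $H_s$, and put $R_s=\hat a_0\cdot\hat a_s$.

**LEMMA 4.2.** $P(R_s^2\ge\delta)\le C\exp\{-p\min(s,1)/C\}$.

PROOF. Fix $T$ with $e^{-T}<\delta$. By (4.8) we may assume $0<s\le T$. Write $A(H)=\hat a\hat a^\top$, so that $R_s^2=A(H_0)\cdot A(H_s)$. Define
$$\Pi(s,r)=E\sup_{\|B\|=1}P(A(H_s)\cdot B\ge r\mid H_0).$$
This is nonincreasing in $s$. Also $\Pi(s,\delta)\ge\pi_0:=P(R_s^2\ge\delta)$, which we may assume positive.

Fix a large integer $L$, depending only on $\delta$. Put $h=s/(L+1)$ and $\pi_{j+1}=10^{-4}\pi_j^4$. The inequality $\Pi(s-jh,\delta+j/L)\ge\pi_j$ holds for $j=0$ and fails for $j=L$. So there are $\sigma>h$, $r\in[\delta,1]$ and $\pi\ge\pi_0^{C}/C$ such that, with $r^+=r+1/L$,
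$$\Pi(\sigma,r)\ge\pi,\qquad\Pi(\sigma,r^+)\le\Pi(\sigma-h,r^+)<10^{-4}\pi^4.\tag{4.9}$$
Let $\nu_H$ be the law of $A(H_\sigma)$ given $H_0=H$. Choose measurably a unit matrix $B(H)$ that maximizes $\nu_H(A\cdot B\ge r)$. Call $H$ *good* if
$$\nu_H(A\cdot B(H)\ge r)\ge\pi^2/10,\qquad\sup_{\|B\|=1}\nu_H(A\cdot B\ge r^+)\le\pi^2/100 .$$
By (4.9), the second requirement fails with probability at most $\pi^2/100$.

From one field, run three conditionally independent copies of the process for times $h$, $h$ and $\sigma-h$, obtaining $H,H',H''$. By reversibility and the Cauchy–Schwarz inequality, the event
$$A(H'')\cdot B(H)\ge r,\qquad A(H'')\cdot B(H')\ge r$$
has probability at least $\pi^2$. The part of it on which $H$ or $H'$ is not good has probability at most $0.22\pi^2$. On the part where $\|B(H)-B(H')\|^2\ge8/(L\delta)$, the normalized sum of $B(H)$ and $B(H')$ has inner product at least $r^+$ with $A(H'')$. That part has probability at most $10^{-4}\pi^4$, by (4.9).

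Thus, with probability at least $\pi^2/2$, two fields at lag $2h$ are both good and their matrices $B$ are within $CL^{-1/2}$. This event is symmetric, so the transition operator restricted to it is self-adjoint. Let $N\le C/s$ be an even integer with $2hN\ge T$. By Jensen's inequality for the spectral measure, the event occurs at all $N$ steps of the chain $H_0,H_{2h},\dots,H_{2hN}$ with probability at least $(\pi^2/2)^N$.

Next let $H$ be good, $B=B(H)$, $\|U\|=1$ and $\kappa=L^{-1/2}$. Under $\nu_H$ conditioned on $A\cdot B\ge r$, with probability at least $0.8$ both signs satisfy
$$A\cdot(B\pm\kappa U)<r^+\|B\pm\kappa U\|\le r^+(1\pm\kappa B\cdot U+\kappa^2/2).$$
This implies $|(A-rB)\cdot U|\le C\kappa$. Apply the bound twice, to independent $A\sim\nu_H$ and $A'\sim\nu_{H'}$ with $H,H'$ good. With probability at least $\pi^4/200$,
$$|A\cdot A'-r^2B(H)\cdot B(H')|\le C\kappa\le\delta^2/8.\tag{4.10}$$

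Along a successful chain, $r^2B(H_0)\cdot B(H_{2hi})$ starts at $r^2\ge\delta^2$ and moves by at most $\delta^2/8$ per step. Either it visits $[\delta^2/4,\delta^2/2]$, or it ends above $\delta^2/2$. For $H=H_0$ and $H'=H_{2hi}$, the unconditional law of $A\cdot A'$ is that of $R^2_{2\sigma+2hi}$. In either case, (4.10) produces a value that (4.8) excludes when $\eta=\delta^2/10$. Hence
$$(\pi^2/2)^N\pi^4/200\le C(N+1)e^{-p/C}.$$
This gives $\pi\le Ce^{-ps/C}$, and the lemma follows. ∎

PROOF OF THEOREM 2.1. The limit of $EM/p$ follows from (2.1), concentration, and a finite net in $\mathcal C$.

Inserting the two maximizers into Lemma 4.1 gives $pER_s^2\le C+CpE|R_s|^3$. Also $E|R_s|^3\le\sqrt\eta\,ER_s^2+P(R_s^2>\eta)$. For small $\eta$ it follows that
$$pE|R_s|^3\le C\sqrt\eta+2pP(R_s^2>\eta).$$
By (4.8) and Lemma 4.2, $pE|R_s|^3\le Cpe^{-ps/C}+o(1)$, uniformly in $s$. For Lipschitz $\psi$, (4.3) gives
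$$\operatorname{Var}E[\psi(\max H_s)\mid H_0]\le\|\psi'\|_\infty^2\int_{2s}^\infty e^{-u}pE|\zeta(\hat x_0,\hat x_u)|\,du .$$
Therefore, for $K\ge0$,
$$\operatorname{Var}E[\psi(\max H_{K/p})\mid H_0]\le\|\psi'\|_\infty^2\{Ce^{-K/C}+o(1)\}.\tag{4.11}$$
The case $K=0$ bounds $\operatorname{Var}M$.

Finally, take $\psi(u)=|I\cap(-\infty,u]|$ in (4.2), drop the last term, and let $\beta\to\infty$. We obtain $E[\mathbf 1(M\in I)\|\hat c\|^2]\le C|I|$ for open intervals $I$, which suffices. ∎

Let $\mathcal A_D(H)=\{x:H(x)\ge\max H-D\}$. Fix a small $d_0>0$ such that $d(x,x')\le d_0$ implies $|R(x,y)^2-R(x',y)^2|<\delta/4$ for all $y$.

**LEMMA 4.3.** *Let $H'$ be an independent copy of $H$.*

(i) *$E\max_{\mathcal A_D(H)}H'/\sqrt p\le D+C$. For fixed $D$, the largest number of $d_0$-separated points in $\mathcal A_D(H)$ is tight.*

(ii) *The probability that $\mathcal A_D(H)$ contains a point at distance at least $d_0$ from $\hat x$ is at most $CD$.*

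PROOF. We have
$$E\max(H+\sigma H'/\sqrt p)=\sqrt{1+\sigma^2/p}\,EM\le EM+C\sigma^2 .$$
Taking $\sigma=1$ and applying Sudakov's minoration gives (i). Given $H$, the conditional mean of this maximum is always at least $M$. On the event in (ii), it is at least $M-D+\sigma d_0/\sqrt{2\pi}$. Take $\sigma=2\sqrt{2\pi}D/d_0$. ∎

Adjacency is not known to be transitive. The following lemma replaces transitivity.

**LEMMA 4.4.** *There are $k$ and $\eta>0$ such that, with probability tending to one, no points $x_1,\dots,x_k,z_1,\dots,z_k$ have both of the following properties:*

(i) *their pairwise values of $R^2$ are at most $\eta$;*

(ii) *for all $i,j$, some $y_{ij}\in\mathcal N_\eta(H)$ is adjacent to both $x_i$ and $z_j$.*

PROOF. *Step 1: regular grids.* An $l$-grid is an array of unit vectors $v+u_i+w_j+r_{ij}$, $1\le i,j\le l$. All the vectors $v,u_i,w_j,r_{ij}$ are orthogonal, with squared norms $q_0,q_u,q_w,1-q$, respectively, where $q=q_0+q_u+q_w$.

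Fix $c\in\mathcal C$ and such parameters, with $q_u,q_w\ge\delta$. Write $\xi=\xi_c$, and let $\varphi$ be its minimizer in (2.1). We bound the average of $H(\cdot,c)$ over a grid by expanding each tensor power into words in the letters $v,u,w,r$.

Some words contain one $u$, or one $w$, and otherwise only $v$. Others contain exactly one $r$ but not both $u$ and $w$. Together they contribute
$$\nabla H(v)\cdot(u_i+w_j)+\{\nabla H(v+u_i)+\nabla H(v+w_j)-\nabla H(v)\}\cdot r_{ij}.$$
By orthogonality, the average of this is $O(p/\sqrt l)$, uniformly over grids.

The remaining words form four groups: those in $v$ alone, those in $v,u$, those in $v,w$, and the rest. Regard them as fields in $v$, $u$, $w$ and $r$, respectively, with the other letters fixed. In terms of the inner product $s$ of two arguments, their covariances divided by $p$ are as follows. The first is $\xi(s)$. The second and third are
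$$\xi(q_0+s)-\xi(q_0)-\xi'(q_0)s .$$
Up to an additive constant, the fourth is
$$\xi(q+s)-\{\xi'(q_0+q_u)+\xi'(q_0+q_w)-\xi'(q_0)\}s .$$
Let $E_0,E_u,E_w,E_r$ be the limits of their expected maxima divided by $p$.

On a sphere of squared radius $Q$, formula (2.1) holds with $\int_0^Q$ in place of $\int_0^1$. Put $\kappa=q_u/(q_u+q_w)$ and $\bar\kappa=1-\kappa$. Use the trial functions $\varphi(s)$, $\varphi(q_0+s/\kappa)$, $\varphi(q_0+s/\bar\kappa)$ and $\varphi(q+s)$ for the four fields. Adding the bounds gives
$$E_0+E_u+E_w+E_r\le\mathcal G(\xi)-\frac12\int_{q_0}^q\Lambda(s)\{\varphi(s)-\varphi(q-)\}\,ds,$$
where
$$\Lambda(s)=\xi''(s)-\kappa\xi''(q_0+\kappa(s-q_0))-\bar\kappa\xi''(q_0+\bar\kappa(s-q_0)).$$
Since $\xi''$ is strictly increasing, $\Lambda>0$ on $(q_0,q)$. So the sum is strictly less than $\mathcal G(\xi)$ unless $\varphi$ is constant there. In that case, multiply the second trial function by $1+\varepsilon(q_u/2-s)$. This strictly lowers its bound for small $\varepsilon>0$, again because $\xi''$ is increasing. By continuity and compactness, the sum is at most $E_*-\varepsilon_1$, with $\varepsilon_1>0$ independent of $c$ and the parameters.

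These bounds can be made uniform in the letters held fixed. The averages of the second and third groups have variance $O(p/l)$, while an $\varepsilon$-net for $v$ has $(C/\varepsilon)^p$ points. Every word in the fourth group determines $(i,j)$, so its average has variance $O(p/l^2)$. An operator-norm $\varepsilon$-net for the frames $(v,u_i,w_j)$ has $(C/\varepsilon)^{(2l+1)p}$ points. Nearby frames differ by a rotation within $C\varepsilon$ of the identity, which changes each group by at most $C\varepsilon p$.

Take $\varepsilon$ small and then $l$ large. Apply concentration and a union bound, also over a finite net of $c$ and the parameters. With probability tending to one, every $l$-grid with $q_u,q_w\ge\delta$ has average at most $p(E_*-\varepsilon_1/2)$, for every $c$.

*Step 2: extracting a grid.* It remains to prove a deterministic fact. For large $k$ and small $\eta$, any array $(y_{ij})$ with the stated overlaps has an $l\times l$ subarray in which $c$ is almost constant and the Gram matrix is as close as desired to that of such a grid. The subarray is then close to an exact grid, and Step 1 excludes it from $\mathcal N_\eta(H)$.

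If the fact were false, a limit of Gram matrices would give an infinite counterexample in Hilbert space, with $x_i,z_j$ orthonormal. Here we identify points with their directions. Pass to a subsequence of $j$ along which, for each $i$, $y_{ij}$ converges weakly to some $U_i$ and its coefficient sequence converges. We may also assume that the Gram matrix of $((y_{ij}-U_i)_i,z_j)$ converges to that of some $((V_i)_i,z)$.

Next pass to a subsequence of $i$ along which $U_i\to v$ and $V_i\to w$ weakly, $\|U_i-v\|^2\to q_u$, and the coefficient sequences converge. Since $(U_i\cdot x_i)^2\ge\delta$ and $(V_i\cdot z)^2\ge\delta$, we have $q_u\ge\delta$ and $q_w:=\|w\|^2\ge\delta$. Choose $l$ sufficiently sparse rows and then $l$ sufficiently sparse columns. The off-diagonal inner products approach
$$\|v\|^2+q_u\mathbf 1(i=i')+q_w\mathbf 1(j=j'),$$
which are those of a grid. This is a contradiction. ∎

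Define $M(x)=\max\{H(y):R(x,y)^2\le\delta/2\}$. By Theorem 2.1, every sequence of dimensions has a subsequence along which
$$(M-EM,\ M(\hat x)-EM)\xrightarrow{d}(U,V)\quad\text{in }\mathbb R\times[-\infty,\infty).$$
The distribution function $F$ of $U$ is Lipschitz. We work along such a subsequence, and take $v,v'$ below to be non-atoms of $V$.

**LEMMA 4.5.** *For every bounded interval $I\subset(v,\infty)$ and every $v'$,*
$$F(v)\,P(U\in I,V\le v')\le F(v')\,P(U\in I,V\le v).$$

PROOF. Fix $K$ and $\varepsilon>0$, and consider $H=H_0$ and $X=H_{K/p}$. By reversibility, Theorem 2.1 and Lemma 4.3(i), there is a constant $D$ with the following property. With probability at least $1-\varepsilon$, the set $\mathcal A_D(H)$ contains the maximizer of $X$ and all points at which $X-EM\ge\min(v,v')-1$.

Divide $\mathcal A_D(H)$ into *cells* by joining points at distance at most $d_0$ and taking connected components. The number of cells is tight. By (4.8), with probability tending to one, any two cells fall into one of two cases. Either all pairs of their points are adjacent and have $\zeta>0$, or all pairs have $R=o(1)$. This defines a graph on the cells. Let $N_1(j)$ and $N_2(j)$ be the sets of cells within graph distance one and two of $j$, including $j$.

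Let $M_j$ be the maximum of $X-EM$ on cell $j$. These variables are tight by Lemma 4.3(i). Pass to a subsequence along which the graph and the conditional law of $(M_j)$ given $H$ converge jointly in distribution. Denote the limiting random law by $\mathbb P$.

Given $H$, the covariance of $X$ is $p(1-e^{-2K/p})\zeta$, and the prefactor is at most $2K$. Apply (4.3) to smooth functions of the cell maxima and pass to the limit. Almost surely, $\mathbb P$ has two properties.

(a) Two families of the $M_j$ with no adjacency between them are independent.

(b) Let $\psi_1$ be nonincreasing in every coordinate except possibly $M_j$. Let $\psi_2$ be a nonincreasing function of the coordinates outside $N_1(j)$. Then $\psi_1$ and $\psi_2$ have nonnegative covariance.

By pointwise approximation, (b) extends to the indicators used next.

Say that $j$ *wins* if $M_j$ is strictly the largest. Let $\mu_j=\mathbb P(j\text{ wins})$ and $\vartheta=1-\sum\mu_j$. By Lemma 4.3(ii), $E\vartheta\le\varepsilon$. Put $\mathbb F(u)=\mathbb P(\max M_j\le u)$ and
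$$\lambda_j=\mathbb P\big(M_j\in I,\ M_j>M_l\text{ for all }l\in N_1(j)\setminus\{j\}\big),$$
$$q_j(u)=\mathbb P\big(j\text{ wins},\ M_j\in I,\ M_l\le u\text{ for all }l\notin N_1(j)\big).$$
Properties (b) and (a) give, respectively,
$$\lambda_j\mathbb F(v)\le q_j(v)\le\mu_j,$$
$$q_j(v')\le\lambda_j\,\mathbb P\Big(\max_{l\notin N_2(j)}M_l\le v'\Big)\le\lambda_j\Big\{\mathbb F(v')+\sum_{l\in N_2(j)}\mu_l+\vartheta\Big\}.$$
Consequently,
$$\mathbb F(v)\sum_jq_j(v')\le\mathbb F(v')\sum_jq_j(v)+\sum_j\sum_{l\in N_2(j)}\mu_j\mu_l+\vartheta .\tag{4.12}$$

Let $\alpha_p$ be the probability that the maximizers of two copies of $X$, independent given $H$, have a common adjacent point in $\mathcal A_D(H)$. The mean of the double sum in (4.12) is at most $\limsup\alpha_p+2\varepsilon$.

To bound $\alpha_p$, take $2k$ such maximizers $x_i,z_j$, with $k$ as in Lemma 4.4. By two applications of Jensen's inequality, all $k^2$ pairs $(x_i,z_j)$ have common adjacent points with probability at least $\alpha_p^{k^2}$. Lemmas 4.2 and 4.4 and (4.8) then give
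$$\limsup\alpha_p^{k^2}\le Ck^2e^{-K/C}.$$

Finally, (4.11) gives $E|\mathbb F(u)-F(u)|\le C\varepsilon+o(1)$ as $K\to\infty$. Also $E\sum_jq_j(u)$ is within $C\varepsilon$ of $P(U\in I,V\le u)$ for $u=v,v'$. Take expectations in (4.12), and let $\varepsilon\to0$ and $K\to\infty$. ∎

**LEMMA 4.6.** *Under* (C22), *there is a function $G$ such that, for bounded intervals $I\subset(v,\infty)$,*
$$P(U\in I,V\le v)=G(v)\int_Ie^{-mu}\,du .$$

PROOF. We integrate by parts against a field whose covariance with $H$ is nearly $p$ times the indicator of adjacency. Write $\xi=\xi_{c^*}$.

*Step 1: the field.* Macintyre (1952) proved that a nonconstant entire function $a_0+\sum a_jz^{k_j}$ with $\sum1/k_j<\infty$ is unbounded on the positive axis. The entire function
$$t^{-3}E\sum_{k\ge3}c_k^*h_k(t+Z)=\sum_{k\ge3}c_k^*t^{k-3}/\sqrt{k!}$$
tends to zero as $t\to\pm\infty$, by (C21). So do its even and odd parts. Thus, in each parity, the set of $k$ with $c_k^*\ne0$ is either empty or has $\sum1/k=\infty$.

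Fix $\eta>0$. Let $\chi$ be smooth, odd and nondecreasing, with $\chi=1$ on $[\delta',\infty)$, where $\delta'<\min(\delta,\xi(1))/2$. On $[0,1]$, the function $(\chi\circ\xi)'$ is a probability density, and it concentrates at zero as $\delta'\to0$. Therefore
$$\int_0^1(\chi\circ\xi)''\varphi_*=-\int_0^1(\chi\circ\xi)'\varphi_*'\to m .$$
The function $\chi\circ\xi$ vanishes at zero with its first two derivatives, and it is even or odd whenever $\xi$ is. Apply Müntz's theorem to the even and odd parts of its second derivative. For small $\delta'$, we obtain a polynomial $g_*(q)=\sum\alpha_kc_k^{*2}q^k$ with
$$\|g_*-\chi\circ\xi\|_{C^2[-1,1]}\le\eta,\qquad\Big|\int_0^1g_*''\varphi_*-m\Big|\le\eta .$$

Let $c^\circ$ be the element of $\{\pm c^*,\pm\bar c^*\}$ nearest to $c$, and define
$$Y(x)=\sum_k\alpha_kc_k^\circ H_{[k]}(a),\qquad g(x,x')=\frac{EY(x)H(x')}p=\sum_k\alpha_kc_k^\circ c_k'R^k .$$
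By (C22), if $\eta'$ is small, then with overwhelming probability $\|c-c^\circ\|$ is as small as we please throughout $\mathcal N=\mathcal N_{\eta'}(H)$. We claim that we can arrange, for $x,x'\in\mathcal N$,
$$Y(x)/p=m+O(\eta),\qquad g(x,x')=\mathbf 1(x,x'\text{ adjacent})+O(\eta),\tag{4.13}$$
$$|g(x',x')-g(x,x')|\le C\eta\,d(x,x')^2\quad\text{if }x,x'\text{ are adjacent}.\tag{4.14}$$

Add a number $s$ to the $k$-th entry of $c^\circ$ and use $\varphi_*$ in (2.1). The new maximum, divided by $p$, is at most $E_*+(sc_k^\circ+s^2/2)\omega_k(\varphi_*)$, up to an arbitrarily small error. Taking $s$ small and of both signs shows that $H_{[k]}(a)/p$ is arbitrarily close to $c_k^\circ\omega_k(\varphi_*)$ on $\mathcal N$. This gives the first part of (4.13). Since $\chi$ is odd, $g=\chi(\zeta)+O(\eta)$ on $\mathcal N^2$, and (4.8) gives the second part.

When $d>d_0$, (4.14) follows from (4.13). When $d\le d_0$, name the points so that $R\ge0$. If $d_0$ was chosen small enough, then $c^\circ=c'^\circ$, and the difference in (4.14) is $\sum\alpha_kc_k^\circ c_k'(1-R^k)$. This is $O(\eta)(1-R)$, because $\chi\circ\xi$ is constant on $[R,1]$.

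*Step 2: integration by parts.* Take $\beta=p^2$. Define $M_\beta(x)$ like $M_\beta$, but with the integral restricted to $R(x,\cdot)^2\le\delta/2$. The Lipschitz bound on $H$ gives $M_\beta=M+o(1)$ and $M_\beta(x)=M(x)+o(1)$, uniformly in $x$, with overwhelming probability.

Let $\psi$ be smooth with compact support in $(v,\infty)$. Let $\kappa$ be smooth, constant near $-\infty$, and zero on $[v,\infty)$. Put $w(x)=\kappa(M_\beta(x)-EM)$, and evaluate $\psi$ and $\psi'$ at $M_\beta-EM$. Then
$$\begin{aligned}p^{-1}E[\psi\langle wY\rangle]={}&E[\psi'\langle w(x)g(x,x')\rangle]+E[\psi\langle\kappa'(M_\beta(x)-EM)g(x,y)\rangle]\\&+\beta E[\psi\langle w(x)\{g(x,x)-g(x,x')\}\rangle],\end{aligned}\tag{4.15}$$
where $y$ is drawn from the Gibbs measure restricted to $R(x,y)^2\le\delta/2$.

Up to exponentially small errors, we may assume the following.

- The draws $x,x'$ lie in $\mathcal N$, and so does $y$ when $\kappa'\ne0$.
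- When $w(x)\ne0$ and $\psi$ or $\psi'$ is nonzero, $x$ and $x'$ are adjacent. Indeed, $M_\beta-M_\beta(x)$ is then bounded away from zero.
- If $x,x'\in\mathcal N$ and $d(x,x')\le d_0$, then $w(x)=w(x')$. Indeed, by (4.8) the two restricted sets meet $\mathcal N$ in the same set.

By (4.13), the second term on the right of (4.15) is $O(\eta)$. In the third, put $\ell(x)=g(x,x)=1+O(\eta)$ and split the braces as
$$\{\ell(x)-\ell(x')\}+\{g(x',x')-g(x,x')\}.$$
After symmetrization, the first part contributes $\frac12(w(x)-w(x'))(\ell(x)-\ell(x'))$, which is $O(\eta d^2)$. By (4.14), so does the second. Since $\beta E\langle d^2\rangle\le C$, the third term is $O(\eta)$.

By Lemma 4.3(ii), $\langle w\rangle-\kappa(M(\hat x)-EM)\to0$ in probability. Letting $p\to\infty$ and then $\eta\to0$ in (4.15), we get
$$E[\{\psi'(U)-m\psi(U)\}\kappa(V)]=0 .$$
Let $\kappa$ increase to the indicator of $[-\infty,v)$. The measure $\nu(du)=P(U\in du,V\le v)$ then satisfies $\nu'=-m\nu$ on $(v,\infty)$, in the sense of distributions. ∎

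PROOF OF THEOREM 2.2. Apply Lemma 4.5 with $I$ to the right of both $v$ and $v'$, and then exchange $v$ and $v'$. By Lemma 4.6, the ratio $G(v)/F(v)$ equals a constant $A$ wherever $F(v)>0$. Next take $I=(v,v']$. Since $V\le U$, the two lemmas give
$$AF(v)\int_v^{v'}e^{-mu}du\le F(v')-F(v)\le AF(v')\int_v^{v'}e^{-mu}du .$$
Thus $(\log F)'=Ae^{-mu}$ on $\{F>0\}$. Because $F$ is a continuous distribution function, this forces $A>0$, $m>0$ and $F(u)=\exp(-Ae^{-mu}/m)$ on the whole line.

The variance bound gives $EU=0$, so $A/m=e^{-\gamma}$. The limit is therefore the same for all subsequences. ∎

PROOF OF PROPOSITION 2.1. (i) As in Subsection 2.1, the convex functional $\lambda_{\max}(\Gamma(\varphi))+\int1/\varphi$ has a minimizer $\varphi_0$. Let $\theta_0$ be a top unit eigenvector of $\Gamma(\varphi_0)$. Since the eigenvalue is simple, this functional has the same directional derivatives at $\varphi_0$ as $\theta_0^\top\Gamma(\varphi)\theta_0+\int1/\varphi$. By convexity, $\varphi_0$ also minimizes the latter. Using $\varphi_0$ in (2.1) shows that every unit vector $\theta\ne\pm\theta_0$ gives a strictly smaller value of $\mathcal G$.

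(ii) Let $N(\theta)=\mathcal G(\xi_c)$, where $c=(\theta\cdot\gamma_k)_k$. As a limit of expected maxima of linear functions, $N$ is a norm. The function $L\mapsto\max_{\|\theta\|=1}N(L^\top\theta)$ is convex, and hence differentiable almost everywhere. If $\theta$ is a maximizer and $w\neq0$ is a subgradient of $N$ at $L^\top\theta$, then $\theta w^\top$ is a subgradient at $L$. At a point of differentiability, this determines $\theta$ up to sign. ∎

PROOF OF THEOREMS 3.1 AND 3.2. By affine invariance, we may take the observations to be standard normal vectors $g_i$. Then
$$\sqrt{2pQ_n}=\sqrt{p/n}\,\sup_{\|a\|=1}\Big\|\sum_if\Big(\frac{a\cdot g_i-m_a}{s_a}\Big)\Big\|,$$
where $m_a$ and $s_a^2$ are the sample mean and variance of the $a\cdot g_i$. Put $\varepsilon_n=\sqrt{p\log n/n}$, so that $p\varepsilon_n\to0$.

We use one elementary uniform bound. Consider functions of a Gaussian vector $g$ of dimension $O(p)$, indexed by a bounded set of dimension $O(p)$. Suppose they are uniformly subexponential, and $C(1+\|g\|)^3$-Lipschitz in the index. Bernstein's inequality on a net of mesh $n^{-3}$ shows that the expected supremum of their centred empirical means is at most $C\varepsilon_n$.

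*Step 1: linearization.* Uniformly in $a$, both $m_a$ and $s_a^2-1$ are $O_P(\sqrt{p/n})$. Expand $f$ to first order, and apply the uniform bound to $f'(t)$ and $tf'(t)$. The empirical mean of the standardized $f$ equals that of
$$f(t)-Ef'(Z)\,t-\tfrac12E[Zf'(Z)](t^2-1)=\sum_{k\ge3}\gamma_kh_k(t)$$
at $t=a\cdot g_i$, with a uniform error $O_P(\varepsilon_n\sqrt{p/n})$. Put
$$f_c=\sum_{k\ge3}c_kh_k,\qquad H_n(x)=\sqrt{p/n}\sum_if_c(a\cdot g_i).$$
Then $\sqrt{2pQ_n}=\max H_n+O_P(p\varepsilon_n)$.

*Step 2: comparison with $H$.* Let $v_x(g)=f_c'(a\cdot g)a$. Let $\Delta_t(x,x')$ be the centred empirical mean of $v_x(g_i^t)\cdot v_{x'}(g_i)$, with $g_i^t$ as in (4.3). The integral over $t\in[0,1]$ of the subtracted expectation is $\zeta(x,x')$.

The derivative of $v_x(g)$ in a direction $(\dot a,\dot c)$ is
$$f'_{\dot c}(a\cdot g)a+f_c''(a\cdot g)(\dot a\cdot g)a+f_c'(a\cdot g)\dot a .$$
Integrate this along the segment from $x$ to $x'$, and use (4.1) and the uniform bound. We obtain random variables $\Theta_t$, with $E\Theta_t\le C\varepsilon_n$, such that $|\Delta_t|\le\Theta_t$ and
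$$|\Delta_t(x,x)+\Delta_t(x',x')-\Delta_t(x,x')-\Delta_t(x',x)|\le\Theta_t\,d(x,x')^2 .$$

Take $H$ independent of the data. Form $M_\beta$ and the Gibbs measure for $\sqrt\tau H_n+\sqrt{1-\tau}H$. For $\psi$ with bounded first and second derivatives, (4.3) gives
$$\frac d{d\tau}E\psi(M_\beta)=\frac p2\int_0^1E\big[\psi''\langle\Delta_t(x,x')\rangle+\beta\psi'\langle\Delta_t(x,x)-\Delta_t(x,x')\rangle\big]dt .$$
Conditionally on all $g_i$ and $g_i^t$, integration by parts in $H$ bounds the mean of $\beta\langle d^2\rangle$ by $C(1-\tau)^{-1/2}$. After symmetrization in $x,x'$, the derivative is therefore at most $Cp\varepsilon_n(1-\tau)^{-1/2}$ in absolute value. Integrating and letting $\beta\to\infty$, we obtain
$$|E\psi(\max H_n)-E\psi(M)|\le C(\|\psi'\|_\infty+\|\psi''\|_\infty)\,p\varepsilon_n\to0 .$$

*Step 3: conclusion.* The density bound in Theorem 2.1 now shows that the Kolmogorov distance between $\sqrt{2pQ_n}$ and $M$ tends to zero. Both variables are nonnegative, so the same is true for $Q_n$ and $G_p$. Finally, Theorem 2.1 gives $EG_p/p\to E_*^2/2$ and
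$$G_p-EG_p=\frac{EM}p(M-EM)+\frac{(M-EM)^2-\operatorname{Var}M}{2p}=E_*(M-EM)+o_P(1).$$
The remaining assertions follow from Theorems 2.1 and 2.2. ∎
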